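# Maximum likelihood clustering with unknown scales and log-concave shapes: an approximation scheme for fixed $K$

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized approximation scheme is given for $K$-quantiles clustering, and for the nonparametric problem in which each variable has an arbitrary unknown log-concave density. In the fitted model the variables are independent within clusters, and clusters differ only in location. The data are arbitrary, provided that every variable takes more than $K$ values. For fixed $K$ and $\varepsilon$, the scheme comes within $\varepsilon np$ of the global maximum of the log-likelihood of $n$ observations on $p$ variables. Up to polylogarithmic factors it needs $np$ arithmetic operations for integer data with polylogarithmically many digits, and at most $np^K$ in general. The same holds for the mixture likelihood.

Three lower bounds show the limits of this result. For $K$-quantiles, an error of $np^{1-\delta}$ is NP-hard to attain even for $K=2$. Under the exponential time hypothesis, the exponent in the general running time cannot be $o(K)$. If scale and skewness may differ between clusters, subject to a minimum cluster size, then attaining an error of $\varepsilon np$ is NP-hard for $K=2$ and some constant $\varepsilon$.

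## 1 Introduction

This paper shows that, for a fixed number of clusters, a partition can be optimized efficiently and almost globally together with the scale and the distributional shape of every variable.

Scaling the variables is an old difficulty in cluster analysis (Gnanadesikan, Kettenring and Tsao, 1995), and it is circular. The appropriate unit for a variable is its spread within clusters, but the clusters depend on the units. Hennig, Viroli and Anderlucci (2018) addressed this with $K$-quantiles clustering, which maximizes an asymmetric Laplace likelihood jointly over the partition, the centres, and a scale and a skewness parameter for each variable. Their consistency theory concerns the global optimum, whereas their algorithm finds a local one. They left open performance guarantees of the kind known for $K$-means.

For $K$-means with fixed $K$, a solution within a factor $1+\varepsilon$ of the optimum can be found in linear time in any dimension (Kumar, Sabharwal and Sen, 2010). In terms of the spherical Gaussian log-likelihood, this is an additive error of order $\varepsilon np$. That result needs the distance to be known. When it is learned, there are $p$ further parameters of unbounded range, and trying even two values for each takes exponential time.

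We obtain an error of $\varepsilon np$ with unknown scales and skewness. We also obtain it when the asymmetric Laplace family is replaced by all log-concave densities, so that the shape of each variable is estimated nonparametrically. The model keeps the two structural restrictions of $K$-quantiles: variables are independent within clusters, and each variable has the same density in all clusters up to location. The data need not follow the model. There is no condition on separation, cluster sizes or outliers, and we only require that each variable takes more than $K$ values. For fixed $K$ and $\varepsilon$ the number of operations is polynomial, with an exponent that does not depend on $\varepsilon$. It is nearly linear for data of polylogarithmic precision.

The method samples variables rather than observations. A decision tree with at most $K-1$ quantile splits reveals almost all within-cluster scales up to a factor depending only on $K$. This leaves a bounded number of parameter values for each variable. A nearly optimal partition can then be read off from a bounded number of variables, whose parameters can be searched exhaustively.

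Section 2 defines the problem and discusses earlier work. The scheme is developed in Section 3, and Section 4 states its guarantees. Section 5 contains the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Fixed partition likelihoods and their computation

Let $(x_{ij})$ be an $n\times p$ data matrix with columns $x_1,\dots,x_p\in\mathbb R^n$, and let $K\ge2$. A partition is a map $C:\{1,\dots,n\}\to\{1,\dots,K\}$. Its clusters $C_k=C^{-1}(k)$ may be empty. Let $\mathcal F$ be one of the following classes:

- $\mathcal F_Q$, the asymmetric Laplace densities $\lambda\theta(1-\theta)\exp\{-\lambda(\theta u_++(1-\theta)u_-)\}$ with $\lambda>0$ and $0<\theta<1$;
- $\mathcal F_G$, the centred Gaussian densities;
- $\mathcal F_{LC}$, all log-concave densities on $\mathbb R$.

A parameter $\Theta$ consists of densities $f_1,\dots,f_p\in\mathcal F$ and centres $\xi_{kj}\in\mathbb R$. The negative log-likelihood per entry is
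$$
V(\Theta,C)=\frac1p\sum_{j=1}^pV_j(\Theta,C),\qquad V_j(\Theta,C)=-\frac1n\sum_{i=1}^n\log f_j(x_{ij}-\xi_{C(i)j}).
$$
Write $V_j(C)$ and $V(C)$ for the infima over $\Theta$, and $V^*=\min_CV(C)$.

The class $\mathcal F_Q$ gives $K$-quantiles clustering with variable-wise skewness and scaling. Let $A_+$ and $A_-$ be the sums of the positive and negative parts of the residuals of variable $j$. Minimizing over $\lambda$ gives $1+\log\{(A_+/(1-\theta)+A_-/\theta)/n\}$. Minimizing over $\theta$ then gives the familiar profile likelihood (cf. Kotz, Kozubowski and Podgórski, 2001)
$$
V_j(C)=1+\log\frac{S_j(C)}n,\qquad S_j(C)=\min_{\xi\in\mathbb R^K}\big(\sqrt{A_+}+\sqrt{A_-}\big)^2. \tag{1}
$$
So $K$-quantiles minimizes a geometric mean of within-cluster dispersions, and an error $\varepsilon$ in $V$ is a factor $e^\varepsilon$ in that mean. The class $\mathcal F_G$ gives the Gaussian model with a common unknown diagonal covariance matrix (Celeux and Govaert, 1995). Log-concave components have been fitted by EM-type local search (Chang and Walther, 2007; Cule, Samworth and Stewart, 2010).

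Approximation schemes for fixed $K$ are known for many given dissimilarities (Ostrovsky and Rabani, 2002; Kumar et al., 2010; Ackermann, Blömer and Sohler, 2010). The closest result with unknown dispersions is due to Blömer, Brauer and Bujna (2016). They treat spherical Gaussians with one variance per cluster, under restrictions that include a minimum distance between observations. Their number of dispersion parameters does not grow with $p$. We know of no published approximation scheme for any of the three problems above in unbounded dimension.

Several ingredients of our scheme have precedents:

- The tree in Section 3.2 is a variant of the mistake-minimizing tree of Dasgupta, Frost, Moshkovitz and Rashtchian (2020). They bound the total cost for a given distance, whereas we need a bound for each variable separately.
- The leave-one-out argument in Section 3.2 is that of Gärtner and Welzl (2001).
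- Herold, Nanongkai, Spoerhase, Varma and Wu (2025) compare $\ell_1$ or $\ell_2$ distances to known centres by sampling coordinates according to the differences between the centres. Section 3.4 adapts this idea to unknown centres and unknown losses.
- Section 3.1 uses a simple form of bracketing for log-concave densities (see Kim and Samworth, 2016).

## 3 The approximation scheme

Throughout, $0<\varepsilon\le1$, and we assume:

**A1** Every variable takes at least $K+1$ distinct values.

If A1 fails, some variable can be fitted exactly and $V^*=-\infty$. Let $\mathrm{range}_j$ and $\mathrm{gap}_j$ be the largest and the smallest positive difference between values of variable $j$, and put
$$
B=\log\Big(2n\max_j\frac{\mathrm{range}_j}{\mathrm{gap}_j}\Big).
$$
For integers with $w$ binary digits, $B=O(w+\log n)$.

We write $X\lesssim Y$ if $X\le(K/\varepsilon)^cY$ for an absolute constant $c$. The scheme has three tuning constants $\Gamma$, $1/\gamma$ and $m$. They are sufficiently large fixed integer powers of $\lceil K/\varepsilon\rceil$, chosen in this order.

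### 3.1 Reduction to finitely many shapes

Let $q=2$ for $\mathcal F_G$ and $q=1$ otherwise, and let $b=20/\varepsilon$. Call a density $g$ *regular* if its loss $\varphi=2-\log g$ satisfies, for all $u,v$,
$$
\varphi(0)\le3,\qquad \varphi(u)\ge\frac{1+|u|^q}{b},\qquad|\varphi(u)-\varphi(v)|\le b|u-v|(1+|u|+|v|)^{q-1}. \tag{2}
$$

**Proposition 1.** *In $2^{\mathrm{poly}(1/\varepsilon)}$ operations one can construct a finite set $\mathcal F^\varepsilon\subset\mathcal F$ of regular densities with the following property. For each $f\in\mathcal F$ there are $g\in\mathcal F^\varepsilon$, $a\in\mathbb R$ and $s>0$ such that $f(x)\le e^\varepsilon s^{-1}g((x-a)/s)$ for all $x$.*

See Appendix A.1 for the proof.

Let $\Phi$ be the set of losses of the members of $\mathcal F^\varepsilon$. From now on a variable is described by a *triple* $(\varphi,s,\xi)\in\Phi\times(0,\infty)\times\mathbb R^K$. Put $\xi_C=(\xi_{C(i)})_{i\le n}$. With the standardized residuals $u=(x_j-\xi_C)/s$, the value of the triple is
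$$
V_j=\log s+\frac1n\sum_i\varphi(u_i)-2. \tag{3}
$$
By Proposition 1, restricting to triples increases $V_j(C)$ by at most $\varepsilon$.

### 3.2 Within-cluster scales from quantile splits

For $u\in\mathbb R^n$ define
$$
\|u\|=\Big(\frac1n\sum_i|u_i|^q\Big)^{1/q},\qquad D(u,C)=\min_{\xi\in\mathbb R^K}\|u-\xi_C\|,\qquad D_j(C)=D(x_j,C).
$$
By A1, every partition satisfies $\mathrm{gap}_j/(2n)\le D_j(C)\le\mathrm{range}_j$.

Let $y_j$ be a closest vector to $x_j$ with at most $K$ distinct entries. This one-dimensional clustering problem can be solved exactly in $O(Kn\log n)$ operations (Grønlund et al., 2017). Each midpoint $t$ between consecutive values of $y_j$ defines a *split* $T=\{i:y_{ij}>t\}$ of variable $j$. As $y_j$ can be taken to be a monotone function of $x_j$, a split compares the variable with one of its empirical quantiles.

A *split tree* on a set $J$ of variables is a binary decision tree with at most $K$ leaves, whose inner nodes are splits of variables in $J$. We identify it with the partition given by its leaves.

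**Proposition 2.** *Fix any partition $C$. For each set $J$ of variables there is a split tree $P_J$ on $J$ such that*
$$
D_j(P_J)\le4K^2D_j(C) \tag{4}
$$
*for every $j\in J$. If $J$ consists of $r$ independent uniform draws from $\{1,\dots,p\}$, then the expected proportion of all $p$ variables that violate (4) is at most $(K-1)/(r+1)$.*

See Appendix A.2 for the proof.

### 3.3 Frames and parameter grids

Inequality (4) is one-sided, and the tree may underestimate the spread of some variables by a large factor. We correct this by guessing roughly how the tree and the unknown partition intersect.

A *frame* consists of a partition $P$ and a nonzero $K\times K$ table $N$ with entries in $\{0,1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. It is *correct for $C$* if
$$
|C_k\cap P_l|\le N_{kl}\le2|C_k\cap P_l|\quad\text{for all }k,l.
$$
Such a table exists for every $P$ and $C$. Put $\nu_k=\sum_lN_{kl}$, and call the label $k$ *active* if $\nu_k>0$.

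Let $c_{1j},\dots,c_{Kj}$ be centres attaining $D_j(P)$, that is, medians or means of the cells of $P$. For active $k$ let $\ell(k)$ maximize $N_{kl}$ over $l$, and define
$$
a_{kj}=c_{\ell(k)j},\qquad h_k=\Big(\frac n{\nu_k}\Big)^{1/q},\qquad U_j=D_j(P)+\Big(\frac1n\sum_{k,l}N_{kl}|c_{lj}-a_{kj}|^q\Big)^{1/q}.
$$
The *grid* $\mathcal G_j$ of the frame consists of the triples with $\varphi\in\Phi$ and
$$
\frac s{U_j}\in\gamma\mathbb Z\cap(0,\Gamma],\qquad\frac{\xi_k-a_{kj}}{h_kU_j}\in\gamma\mathbb Z\cap[-\Gamma,\Gamma]\quad(k\text{ active}).
$$
Inactive centres are set to zero. Small clusters get a wider and coarser grid, so that $|\mathcal G_j|\le2^{\mathrm{poly}(K/\varepsilon)}$ for all data.

**Proposition 3.** *Fix any partition $C$, and let $J$ consist of $r=\lceil\Gamma B\rceil$ uniform draws. With probability at least $9/10$ there is a split tree $P$ on $J$ such that every frame $(P,N)$ that is correct for $C$ admits $\Theta\in\prod_j\mathcal G_j$ with*
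$$
V(\Theta,C)\le V(C)+4\varepsilon,\qquad\|u_j\|\le\Gamma\quad(j=1,\dots,p), \tag{5}
$$
*where $u_j$ are the standardized residuals of variable $j$. The same conclusion always holds for $P=C$.*

See Appendix A.3 for the proof.

### 3.4 Clustering from few variables

The product of the grids is exponentially large in $p$, but only a few of its factors have to be searched. For active $k,l$ put
$$
w_j^{kl}=\Big(\frac{|a_{kj}-a_{lj}|}{U_j}+h_k+h_l\Big)^q.
$$
Let $\omega_j$ be the average of $w_j^{kl}/\sum_{j'}w_{j'}^{kl}$ over all pairs of active labels, including $k=l$. The probability vector $\omega$ depends only on the frame.

Draw $j_1,\dots,j_m$ independently from $\omega$. Given triples for these variables and a nonempty set $\Lambda$ of active labels, define
$$
\hat C(i)=\mathop{\rm arg\,min}_{k\in\Lambda}\ \sum_{t=1}^m\frac1{\omega_{j_t}}\,\varphi_{j_t}\Big(\frac{x_{ij_t}-\xi_{kj_t}}{s_{j_t}}\Big). \tag{6}
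$$

**Proposition 4.** *Suppose that a frame is correct for $C$ and that $\Theta\in\prod_j\mathcal G_j$ satisfies (5). Then there is a set $\Lambda$ such that, with probability at least $4/5$, the partition (6) formed with the triples of $\Theta$ satisfies $V(\Theta,\hat C)\le V(\Theta,C)+2\varepsilon$.*

See Appendix A.4 for the proof.

### 3.5 The algorithm

---

1. *Splits.* Draw $\lceil\Gamma B\rceil$ variables uniformly and compute their splits.
2. *Candidates.* For every split tree $P$ on these variables and every table $N$:
   - compute the grids and the probabilities $\omega$ of the frame $(P,N)$;
   - draw $j_1,\dots,j_m$ from $\omega$;
   - form the partition (6) for every choice of grid triples for these variables and every $\Lambda$.
3. *Refitting.* For each candidate $\hat C$, take a frame with $P=\hat C$ that is correct for $\hat C$. Minimize (3) over its grid, separately for each of the $p$ variables.
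4. *Output.* Return the refitted pair $(\hat\Theta,\hat C)$ with the smallest value of $V$.

---

## 4 Approximation theory

We count arithmetic operations, comparisons, evaluations of elementary functions and uniform random draws at unit cost.

**Theorem 1.** *Let $\mathcal F$ be $\mathcal F_Q$, $\mathcal F_G$ or $\mathcal F_{LC}$, and let $0<\varepsilon\le1$. For any data satisfying A1, the algorithm run with $\varepsilon/10$ returns densities in $\mathcal F$, centres and a partition such that*
$$
V(\hat\Theta,\hat C)\le V^*+\varepsilon
$$
*with probability at least $2/3$. The number of operations is at most*
$$
2^{\mathrm{poly}(K/\varepsilon)}\ \min(p,B)^{K-1}\,(\log n)^{K^2}\ np. \tag{7}
$$
*The rule that assigns observations to clusters uses only $\mathrm{poly}(K/\varepsilon)$ variables.*

The proof is in Appendix A.5. Repeating the algorithm and keeping the best result makes the failure probability exponentially small. Since $(\log n)^{K^2}\le\exp\{K^4+(\log\log n)^2\}$, the dependence on $n$ is $n^{1+o(1)}$, apart from the factor involving $B$.

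The result extends to the mixture likelihood. For mixing proportions $\pi$ let
$$
M(\Theta,\pi)=-\frac1{np}\sum_{i=1}^n\log\sum_{k=1}^K\pi_k\prod_{j=1}^pf_j(x_{ij}-\xi_{kj}),\qquad M^*=\inf_{\Theta,\pi}M(\Theta,\pi).
$$

**Theorem 2.** *Under the conditions of Theorem 1, a randomized algorithm with operation count (7) returns $(\hat\Theta,\hat\pi)$ such that $M(\hat\Theta,\hat\pi)\le M^*+\varepsilon$ with probability at least $2/3$.*

The proof is in Appendix A.6.

## 5 Limits of approximation

It is natural to ask whether the error in Theorem 1 can be reduced, and whether the factor $\min(p,B)^{K-1}$ is needed. A third question comes from Hennig et al. (2018), who suggested cluster-specific scale and skewness as an extension and expected it to be more costly to compute. In that model a singleton cluster makes the likelihood unbounded. For $K=2$ we therefore let $\tilde V^*$ be the infimum of the negative log-likelihood per entry over $\theta_{kj},\lambda_{kj},\xi_{kj}$ and over partitions in which both clusters have at least $n/4$ members.

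**Theorem 3.** *The following statements hold for integer data satisfying A1.*

*(a) Let $\mathcal F=\mathcal F_Q$ and $K=2$. For every fixed $\delta>0$, it is NP-hard to approximate $V^*$ within $p^{-\delta}$.*

*(b) Let $\mathcal F$ be any of the three classes, and let $K$ be part of the input. It is NP-hard to approximate $V^*$ within any additive constant. Under the exponential time hypothesis, this cannot be done in time $F(K)\cdot(\text{input length})^{o(K)}$ for any computable $F$.*

*(c) There is an absolute constant $\varepsilon_0>0$ such that it is NP-hard to approximate $\tilde V^*$ within $\varepsilon_0$, even when $\tilde V^*$ is finite.*

*In (a) and (c) the entries can be taken to be bounded by a polynomial in $n$.*

The proof is in Appendix A.7. The reductions also apply to randomized algorithms, under the randomized forms of the complexity hypotheses. By (b), the exponent $K-1$ in (7) then cannot be replaced by $o(K)$. In the instances for (c), both optimal clusters have about $n/2$ members, so the size constraint is not binding.

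## 6 Conclusion

For fixed $K$, learning a scale and a log-concave shape for every variable is compatible with the approximation guarantee known for $K$-means. For data of polylogarithmic precision it is also compatible with nearly linear running time. What matters computationally is whether the clusters share these parameters. Shared nonparametric shapes admit an approximation scheme, whereas cluster-specific asymmetric Laplace shapes are NP-hard to approximate. This supports the way $K$-quantiles clustering was designed.

The constants in (7) are far too large for the scheme to be run as it stands, and no experiments are reported. Split trees on a few random variables are cheap, however, and may be useful as starting values for the greedy algorithm. The guarantee concerns the value of the likelihood and does not by itself imply that a true partition is recovered. We have not treated heavy-tailed families such as Student's $t$, or models with dependence between variables.

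## A Appendix: Proofs

### A.1 Proof of Proposition 1

For $\mathcal F_G$ take the standard normal density alone. In the other two cases, pass to the upper semicontinuous version of $f$. Shift and rescale so that $f=e^{-\psi}$, where $\psi\ge0$ is convex and $\psi(0)=0$.

We will find a convex $\chi$ in a fixed finite set such that
$$
0\le\chi\le\psi,\qquad\chi\text{ is }b\text{-Lipschitz},\qquad I:=\int e^{-\chi}\le1+\varepsilon. \tag{8}
$$
Then $I\ge1$, and the density $g=e^{-\chi}/I$ satisfies $f\le e^\varepsilon g$.

To check regularity, let $\chi\ge0$ be any finite convex function with $\chi(0)=0$ and $\int e^{-\chi}\le2$. Convexity gives
$$
2\ge|u|\int_0^1e^{-t\chi(u)}\,dt\ge\frac{|u|}{1+\chi(u)},\qquad\text{so}\qquad\chi(u)\ge\frac{|u|}2-1. \tag{9}
$$
Hence $\varphi=2+\chi+\log I$ satisfies (2). We take for $\mathcal F^\varepsilon$ the densities $g$ arising from those members of the finite set that have $1\le I\le1+\varepsilon$.

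For $\mathcal F_Q$ we have $\psi(u)=u_+/(1-\theta)+u_-/\theta$. Round both denominators up to multiples of $\varepsilon/2$. The resulting $\chi$ satisfies (8), because $I$ is the sum of the new denominators, and $g\in\mathcal F_Q$.

For $\mathcal F_{LC}$ put $\eta=\varepsilon/20$ and $\psi_1(u)=\inf_v\{\psi(v)+|u-v|/\eta\}$. This function is convex and $b$-Lipschitz, with $0\le\psi_1\le\psi$. The interval $\{\psi_1<t\}$ is longer than $\{\psi<t\}$ by at most $2\eta t$. Integrating against $e^{-t}dt$ gives $\int e^{-\psi_1}\le1+2\eta$, so (9) applies to $\psi_1$.

Consider the $O(\eta^{-6})$ affine functions $\alpha+\beta u$ with
$$
\alpha\in\eta\mathbb Z\cap[-2\eta^{-2},0],\qquad\beta\in\eta^2\mathbb Z\cap[-b,b].
$$
Our finite set consists of the maxima of subsets that contain the zero function. Let $\chi$ be the maximum of all these affine functions that lie below $\psi_1$.

A supporting line of $\psi_1$ at a point $|u_0|\le1/\eta$ has its intercept in $[-\eta^{-2},0]$. Round the intercept down and the slope towards zero. The new line lies below the maximum of the old line and zero, hence below $\psi_1$, and it loses at most $2\eta$ at $u_0$. Thus $\chi\ge\psi_1-2\eta$ on $[-1/\eta,1/\eta]$. By (9) and convexity, $\chi(u)\ge|u|/4$ outside this interval. Therefore
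$$
I\le e^{2\eta}(1+2\eta)+8e^{-1/(4\eta)}\le1+20\eta,
$$
and (8) holds. ∎

### A.2 Proof of Proposition 2

The idea is to build the tree from the splits that agree best with $C$, and to show that it then nearly reproduces every other split.

For a split $T$, let $\mathcal M(T)$ be the set of labels $k$ with $|C_k\cap T|>|C_k|/2$. The *errors* of $T$ are the elements of the symmetric difference of $T$ and $\bigcup_{k\in\mathcal M(T)}C_k$. Let $e(T)$ be their number. No union of clusters differs from $T$ in fewer points. Order the splits of all variables by $e(T)$, breaking ties in a fixed way.

Say that $T$ *separates* a set $\Lambda$ of labels if $\Lambda\cap\mathcal M(T)$ and $\Lambda\setminus\mathcal M(T)$ are both nonempty. The root of $P_J$ carries the labels of all nonempty clusters. At a node carrying $\Lambda$, use the first split of a variable in $J$ that separates $\Lambda$, and pass the two parts of $\Lambda$ to the corresponding children. If there is no such split, the node is a leaf. There are at most $K$ leaves and $K-1$ inner nodes.

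Fix a split $T$ of a variable $j\in J$. Discard the errors of $T$, and those of every split $T'$ in the tree with $e(T')\le e(T)$. At most $Ke(T)$ observations are discarded.

Follow a remaining observation $i$ down the tree. While $T$ separates the current label set, the split at that node has at most $e(T)$ errors, so $i$ moves to the child carrying $C(i)$. Let $\Lambda$ be the first label set on the path that $T$ does not separate. It exists because $T$ separates no leaf. Then $C(i)\in\Lambda$, so $i\in T$ if and only if $\Lambda\subset\mathcal M(T)$. The set $\Lambda$ is determined by the leaf containing $i$. Hence
$$
D(1_T,P_J)\le K\,(e(T)/n)^{1/q}.
$$

Let $t$ be the threshold of $T$, and $\kappa_T$ the distance between the two values of $y_j$ adjacent to $t$. For any $\xi$, the union of clusters $\{i:\xi_{C(i)}>t\}$ differs from $T$ in at least $e(T)$ points. At each of them $|y_{ij}-\xi_{C(i)}|\ge\kappa_T/2$. Hence
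$$
\kappa_T\,(e(T)/n)^{1/q}\le2D(y_j,C).
$$

Now $y_j$ is a constant plus $\sum_T\kappa_T1_T$, with at most $K-1$ terms, and $D(\cdot,P_J)$ is a seminorm that vanishes on constants. So $D(y_j,P_J)\le2K(K-1)D(y_j,C)$. Since $\|x_j-y_j\|\le D_j(C)$, we have $D(y_j,C)\le2D_j(C)$, and
$$
D_j(P_J)\le\{4K(K-1)+1\}D_j(C)\le4K^2D_j(C).
$$

For the last claim, take $r+1$ independent draws and build the tree from all of them. It uses at most $K-1$ variables, so there are at most $K-1$ draws whose deletion changes it. If deleting the last draw does not change it, then the tree built from the first $r$ draws satisfies (4) at the last draw. By exchangeability, this fails with probability at most $(K-1)/(r+1)$. ∎

### A.3 Proof of Proposition 3

We show that a nearly optimal triple has scale comparable to $D_j(C)$, and that $U_j$ is comparable to $D_j(C)$ whenever (4) holds. By (2) and the Cauchy–Schwarz inequality, for $u,v\in\mathbb R^n$,
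$$
\Big|\frac1n\sum_i\varphi(u_i)-\frac1n\sum_i\varphi(v_i)\Big|\le b\|u-v\|(1+\|u\|+\|v\|)^{q-1}. \tag{10}
$$
Fix $j$, drop it from the notation for centres and scales, and write $D=D_j(C)$.

*Nearly optimal triples.* Suppose that $\|x_j-\xi_C\|\le E$. Then (10) with $v=0$ shows that, for any $\varphi\in\Phi$,
$$
(\varphi,bE,\xi)\ \text{ has value at most }\ \log(bE)+3. \tag{11}
$$
Conversely, consider any triple and put $\rho=\|u\|$. Then $s\ge D/\rho$, and by (2) the value is at least $\log s+\rho/b-2$. Since $\rho/b-\log\rho\ge1-\log b$, Proposition 1 and (11) give
$$
\log(D/b)-2\le V_j(C)\le\log(bD)+3. \tag{12}
$$
Choose a triple with value at most $\min\{V_j(C)+2\varepsilon,\ \log(bD)+3\}$. It satisfies
$$
\log(s/D)+\rho/b\le\log b+5.
$$
This gives $s\le e^5bD$. Using $s/D\ge1/\rho$ and $\log\rho\le\rho/(2b)+\log(2b)$, it also gives $\rho\lesssim1$. Thus
$$
D\lesssim s\lesssim D,\qquad\|u\|\lesssim1. \tag{13}
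$$

*The scale of a correct frame.* Let $(P,N)$ be correct for $C$. We claim that
$$
D\le\|x_j-a_C\|\le U\le7K\{D+D_j(P)\}. \tag{14}
$$
The second term in the definition of $U$ lies between $\|c_P-a_C\|$ and twice that number. This gives $\|x_j-a_C\|\le U$.

Let $\zeta$ attain $D$, and put $E=\|c_P-\zeta_C\|\le D+D_j(P)$. Correctness implies $|C_k\cap P_{\ell(k)}|\ge|C_k|/(2K)$, and on this intersection $c_P$ equals $a_k$. Therefore $\|\zeta_C-a_C\|^q\le2KE^q$. So $\|c_P-a_C\|\le(1+2K)E$, and (14) follows.

*Choice of triples.* Call $j$ good if $D_j(P)\le4K^2D$. In that case $D\le U\le35K^3D$. Use the triple from (13), for which
$$
\|\xi_C-a_C\|\le s\|u\|+U\lesssim U.
$$
If $j$ is not good, use $(\varphi,bU,a)$ with any $\varphi\in\Phi$. By (11), (12) and (14), its value exceeds $V_j(C)$ by at most
$$
\log(U/D)+2\log b+5\le B+\log(14K)+2\log b+5\lesssim B.
$$

Correctness gives $|C_k|\le\nu_k\le2|C_k|$, so $|\xi_k-a_k|\le2h_k\|\xi_C-a_C\|$ for active $k$. None of the implied constants so far involves the tuning constants. For sufficiently large $\Gamma$, both kinds of triple therefore satisfy
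$$
U/\Gamma\le s\le\Gamma U,\qquad\|u\|\le\Gamma-1,\qquad|\xi_k-a_k|\le\Gamma h_kU.
$$

*Rounding.* Round $s$ up, and each $\xi_k$ towards $a_k$, to the grid. Since $|C_k|h_k^q\le n$, the vector $\xi_C$ moves by at most $K\gamma U$ in norm. Hence $u$ moves by at most $(K+\Gamma)\Gamma\gamma$, and $\log s$ by at most $\Gamma\gamma$. For sufficiently small $\gamma$ we retain $\|u\|\le\Gamma$, and by (10) the value increases by at most $\varepsilon$.

Finally take $P=P_J$. By Proposition 2 and Markov's inequality, with probability at least $9/10$ the proportion of variables that are not good is at most $10K/r$. Each has excess $\lesssim B$, and $r\ge\Gamma B$. For large $\Gamma$ they therefore add at most $\varepsilon$ to $V$. The total excess is at most $2\varepsilon+\varepsilon+\varepsilon$, which proves (5). If $P=C$, every variable is good. ∎

### A.4 Proof of Proposition 4

We first merge centres that are very close. For the remaining centres, $\omega$ is then a good importance sampling distribution. Put
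$$
\delta_j^{kl}=\frac{\xi_{kj}-\xi_{lj}}{s_j},\qquad\Delta_{kl}=\sum_j|\delta_j^{kl}|^q.
$$

*Merging.* Process the active labels in order of increasing $h_l$. If some label $k$ already kept satisfies $\Delta_{kl}\le p(\gamma h_l)^q$, move all of $C_l$ to $k$. Otherwise keep $l$. Let $\Lambda$ be the set of kept labels and $C'$ the new partition.

Apply the normalized $q$-norm to all $np$ standardized residuals together. Their norm was at most $\Gamma$. Since $|C_l|h_l^q\le n$, they move by at most $K\gamma$. Inequality (10) also holds for this array, with $\varphi_j$ used in column $j$. So for small $\gamma$,
$$
V(\Theta,C')\le V(\Theta,C)+\varepsilon. \tag{15}
$$
From now on $\Gamma$ and $\gamma$ are fixed and are absorbed into $\lesssim$. Put
$$
L_{ik}=\sum_j\varphi_j\Big(\frac{x_{ij}-\xi_{kj}}{s_j}\Big).
$$
By (10), $\sum_iL_{iC'(i)}\lesssim np$.

*Sampling probabilities.* The definition of the grids gives
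$$
|\delta_j^{kl}|^q\lesssim w_j^{kl}\lesssim|\delta_j^{kl}|^q+\max(h_k,h_l)^q.
$$
For distinct $k,l\in\Lambda$ we have $\Delta_{kl}>p\gamma^q\max(h_k,h_l)^q$. Hence $\sum_jw_j^{kl}\lesssim\Delta_{kl}$, and so $|\delta_j^{kl}|^q/\omega_j\lesssim\Delta_{kl}$.

For any sum $Z=\sum_jz_j$, write $\hat Z=m^{-1}\sum_tz_{j_t}/\omega_{j_t}$ for its unbiased estimator. The last bound implies that, for $v_j\ge0$,
$$
z_j^2\lesssim|\delta_j^{kl}|^qv_j\ \text{ for all }j\quad\Longrightarrow\quad\operatorname{Var}\hat Z\lesssim\frac{\Delta_{kl}}m\sum_jv_j. \tag{16}
$$
Rule (6) minimizes $\hat L_{ik}$ over $k\in\Lambda$.

*One comparison.* Fix $i$, let $k=C'(i)$ and $l\in\Lambda\setminus\{k\}$. Abbreviate $L=L_{ik}$, $\Delta=\Delta_{kl}$, $\delta_j=\delta_j^{kl}$ and $u_j=(x_{ij}-\xi_{kj})/s_j$. Decompose $Z=L_{il}-L_{ik}$ as $Z^0+Z^1$, with summands
$$
z_j^0=\varphi_j(\delta_j)-\varphi_j(0),\qquad z_j^1=\varphi_j(u_j+\delta_j)-\varphi_j(u_j)-\varphi_j(\delta_j)+\varphi_j(0).
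$$
The part $Z^0$ depends only on the pair $(k,l)$.

By (2), $(z_j^0)^2\lesssim|\delta_j|^q(1+|\delta_j|^q)$. Pairing the four terms of $z_j^1$ in the two possible ways gives
$$
|z_j^1|\lesssim\min(|u_j|,|\delta_j|)\,(1+|u_j|+|\delta_j|)^{q-1}.
$$
For $q=1$ the square of the right side is at most $|\delta_j||u_j|$. For $q=2$ the right side is at most $|\delta_j|(1+2|u_j|)$. In both cases $(z_j^1)^2\lesssim|\delta_j|^q\varphi_j(u_j)$. So (16) yields
$$
\operatorname{Var}\hat Z^0\lesssim\frac{(p+\Delta)^2}m,\qquad\operatorname{Var}\hat Z^1\lesssim\frac{\Delta L}m.
$$

Let $0<\tau\le1$. The lower bound in (2) gives $p+\Delta\lesssim L_{ik}+L_{il}=2L+Z$. Hence there is $A\lesssim1$ such that
$$
Z>\tau L\quad\Longrightarrow\quad p+\Delta\le AZ/\tau.
$$
Let $\mathcal E$ be the event that $|\hat Z^0-Z^0|\le\tau(p+\Delta_{kl})/(2A)$ for all ordered pairs of distinct labels in $\Lambda$. By Chebyshev's inequality, $\Pr(\mathcal E^c)\lesssim1/(\tau^2m)$.

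Suppose that $Z>\tau L$. On $\mathcal E$, the choice $\hat C(i)=l$ requires $\hat Z\le0$, and thus $|\hat Z^1-Z^1|\ge Z/2$. Therefore
$$
Z\cdot\Pr\{\mathcal E,\ \hat C(i)=l\}\lesssim\frac{\Delta L}{mZ}\lesssim\frac L{\tau m}.
$$

*All observations.* Summing over $l$ and $i$ gives
$$
\mathbb E\Big[1_{\mathcal E}\sum_i\big(L_{i\hat C(i)}-(1+\tau)L_{iC'(i)}\big)_+\Big]\lesssim\frac{np}{\tau m}.
$$
Choose $\tau$ with $1/\tau\lesssim1$ so that $\tau\sum_iL_{iC'(i)}\le\varepsilon np/2$, and then choose $m$ large. By Markov's inequality, with probability at least $4/5$,
$$
\sum_iL_{i\hat C(i)}\le\sum_iL_{iC'(i)}+\varepsilon np.
$$
By (3) this says $V(\Theta,\hat C)\le V(\Theta,C')+\varepsilon$. Together with (15), the claim follows. ∎

### A.5 Proof of Theorem 1

Run the algorithm with parameter $\varepsilon$, and let $C$ attain $V^*$. With probability at least $9/10$, one of the frames in step 2 is correct for $C$ and admits a $\Theta$ satisfying (5).

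For that frame, step 2 tries the triples of $\Theta$ on the sampled variables, together with the set $\Lambda$ of Proposition 4. So with overall probability at least $\frac9{10}\cdot\frac45>\frac23$, some candidate satisfies
$$
V(\hat C)\le V(\Theta,\hat C)\le V^*+6\varepsilon.
$$
By the last sentence of Proposition 3, step 3 finds parameters with value at most $V(\hat C)+4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/10$ gives the stated guarantee.

Step 1 yields at most $\min(p,\lceil\Gamma B\rceil)$ distinct variables, each with fewer than $K$ splits. So there are at most $2^{\mathrm{poly}(K/\varepsilon)}\min(p,B)^{K-1}$ split trees. There are at most $(3+\log_2n)^{K^2}$ tables. Each frame gives at most $2^K\max_j|\mathcal G_j|^m\le2^{\mathrm{poly}(K/\varepsilon)}$ candidates. Medians and means take linear time, so forming and refitting a candidate takes $2^{\mathrm{poly}(K/\varepsilon)}np$ operations. This proves (7). Rule (6) uses at most $m$ variables. ∎

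### A.6 Proof of Theorem 2

We obtain an error of at most $7\varepsilon$ and then rescale $\varepsilon$.

Suppose first that $p\ge(\log K)/\varepsilon$. A mixture density is at most its largest component density, so $M^*\ge V^*$. With equal proportions $\pi$, we have $M(\Theta,\pi)\le V(\Theta,C)+(\log K)/p$ for every $C$. Theorem 1 therefore gives an error of at most $2\varepsilon$.

Now let $p<(\log K)/\varepsilon$. The idea is to represent fractional assignments as a partition of replicated data. Repeat every observation $R=\lceil K^2/\varepsilon\rceil$ times, and form the frames of steps 1 and 2 for these data. Evaluate $M$ at every $\Theta'\in\prod_j\mathcal G_j$ of every frame, and at every $\pi'$ proportional to a nonzero vector in $\{0,\dots,R\}^K$. Return the best pair. Since $p$ is small, the operation count is of the form (7).

Let $M(\Theta,\pi)\le M^*+\varepsilon$, and put $\alpha_{ik}=\pi_k\prod_jf_j(x_{ij}-\xi_{kj})$. For each $i$, round the probabilities $\alpha_{ik}/\sum_l\alpha_{il}$ down to multiples of $1/R$. Add the remainder, which is less than $K/R$, to the largest of them, which was at least $1/K$. The resulting probabilities $t_{ik}$ satisfy
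$$
t_{ik}\le(1+\varepsilon)\,\alpha_{ik}\Big/\sum_l\alpha_{il}. \tag{17}
$$
Let $C$ assign $Rt_{ik}$ copies of observation $i$ to cluster $k$. By Jensen's inequality, for all $\Theta'$ and $\pi'$,
$$
M(\Theta',\pi')\le V(\Theta',C)+\frac1{np}\sum_{i,k}t_{ik}\log\frac{t_{ik}}{\pi_k'},
$$
where $V$ refers to the replicated data. By (17), the right side at $(\Theta,\pi)$ is at most $M(\Theta,\pi)+\varepsilon$.

Proposition 3 applies to any partition. So with probability at least $9/10$, one of the enumerated $\Theta'$ has $V(\Theta',C)\le V(\Theta,C)+4\varepsilon$. Taking $\pi_k'$ proportional to $\lceil R\pi_k\rceil$ gives $\pi_k'\ge\pi_k/(1+\varepsilon)$. Hence $M(\Theta',\pi')\le M^*+7\varepsilon$. ∎

### A.7 Proof of Theorem 3

**Part (a).** Given $N$ vectors in $\{0,1\}^d$, it is NP-hard to compute the least total Hamming distance $\mathrm{OPT}$ to the nearer of two centres (Feige, 2014). Real centres with $\ell_1$ distance give the same optimum, since medians can be taken to be binary. We add outliers that fix the scale and skewness of each variable.

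Let $t=c\,dN^2$ for a large integer constant $c$, and put
$$
r=\max\{t^2,\lceil(8td)^{1/\delta}\rceil\},\qquad R=trd^2,\qquad H=tR.
$$
Repeat each vector $R$ times and each coordinate $r$ times, so that $p=rd$. For each variable add two observations, with values $H+1$ and $-H$ in that variable and $0$ elsewhere. Then $n=RN+2p\le3RN\le H$, and A1 holds.

Fix a partition and a variable. For centres in $[0,1]$ we have $A_+=H+\alpha$ and $A_-=H+\beta$ with $\alpha,\beta\ge0$. Here $\alpha+\beta\le n$ is the sum of absolute residuals when the two outliers are replaced by $1$ and $0$. Taylor expansion gives
$$
\log\frac{(\sqrt{A_+}+\sqrt{A_-})^2}{4H}=\frac{\alpha+\beta}{2H}+O\Big(\frac{n^2}{H^2}\Big). \tag{18}
$$

Suppose that both outliers of the variable lie in clusters with at least 8 members. We show that centres outside $[0,1]$ then bring no gain. They may be assumed to lie in $[-H,H+1]$. Let $y\in[0,H]$ be the amount by which the centre of the upper outlier's cluster exceeds $1$. Let $z\in[0,H]$ be the amount by which the centre of the lower outlier's cluster falls below $0$. With $\alpha,\beta$ referring to the centres clipped to $[0,1]$,
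$$
\sqrt{A_+}+\sqrt{A_-}\ge\sqrt{H+\alpha-y+7z}+\sqrt{H+\beta-z+7y}.
$$
The right side is concave in $(y,z)\in[0,H]^2$. It is at most $\sqrt{8H}$ at the origin and at least $\sqrt{8H}$ at the other corners. So its minimum is at the origin, as required.

At most 7 variables have an outlier in a cluster with fewer than 8 members. For these, $S_j(C)\ge H$, because two of the values $-H$, $0$ and $H+1$ share a cluster.

For every partition and all centres in $[0,1]$, the sum of $\alpha+\beta$ over all variables is at least $Rr\,\mathrm{OPT}$. For a suitable choice it is at most $Rr\,\mathrm{OPT}+2p^2$. Summing (18), we obtain
$$
\frac{2H}{Rr}\min_C\sum_j\log\frac{S_j(C)}{4H}=\mathrm{OPT}+O\Big(\frac H{Rr}+\frac{p^2}{Rr}+\frac{dn^2}{RH}\Big)=\mathrm{OPT}+O(1/c).
$$
By (1), the left side equals $2td\,\{V^*-1-\log(4H/n)\}$. Since $2td\,p^{-\delta}\le1/4$, an approximation of $V^*$ within $p^{-\delta}$ determines the integer $\mathrm{OPT}$ when $c$ is large.

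**Part (b).** Deciding whether a graph has a clique of size $k\ge4$ is NP-hard. Under the exponential time hypothesis it cannot be done in time $F(k)\cdot(\text{input length})^{o(k)}$ (Chen, Huang, Kanj and Xia, 2006).

Put $K=k+1$, add an isolated vertex to the graph, and take one variable for each edge. For each vertex $v$ and each $t\in\{0,\dots,K\}$, take an observation whose value on the edge $e$ is $H1_{\{v\in e\}}+t$, where $H\ge2K$ is an integer. Then A1 holds.

Say that $C$ *resolves* $e$ if no cluster contains both an observation of an endpoint of $e$ and an observation of another vertex. In that case $1/(2n)\le D_e(C)\le K$. Otherwise $H/(4n)\le D_e(C)\le2H$. Let $\mu$ be the largest number of edges resolved by a partition. Applying (12) with $\varepsilon=1$ gives
$$
V^*=(1-\mu/p)\log H+O(\log n).
$$

If there is a $k$-clique, giving each of its vertices its own cluster shows that $\mu\ge\binom k2$.

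Conversely, the observations with $t=0$ induce a partition of the vertices. At most $k$ of its classes avoid the isolated vertex, and every resolved edge is a union of such classes. If $s$ of them are singletons, at most $\binom s2+k-s$ edges are resolved. For $k\ge4$ this is less than $\binom k2$ unless $s=k$. If $s=k$, then $\binom k2$ resolved edges form a clique.

So $\mu\ge\binom k2$ if and only if a $k$-clique exists. Taking $\log H$ to be a sufficiently large multiple of $p\log n$, any constant additive approximation of $V^*$ determines $\mu$. The data have polynomial length.

**Part (c).** For some $\eta>0$ it is NP-hard to approximate, within $\eta$, the largest proportion $\mu$ of the edges of a graph that can be cut by a bipartition (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The reduction uses the fact that an asymmetric Laplace density fits outliers on one side much better than outliers on both sides.

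Let the graph have $N$ vertices, and let $H\ge N^2$ be an integer. All $o(1)$ terms refer to $H\to\infty$, uniformly over graphs. There is one observation for each vertex, and there are two groups $G_-$ and $G_+$ of $H^2$ observations each, indexed by $t=1,\dots,H^2$. Each edge $\{v,v'\}$ gives two variables:

- The *edge variable* equals $t/H^2$ on both groups, $H^2/2$ at $v$, $-H^2/2$ at $v'$, and $0$ at the other vertices.
- The *anchor variable* equals $t/H^2\pm H$ on $G_\pm$ and $0$ at all vertices.

Multiplying by $2H^2$ makes the entries polynomially bounded integers and shifts $\tilde V^*$ by a known constant. We work with the unscaled entries. By the calculation leading to (1), a partition has value
$$
1+\frac1p\sum_j\sum_{k=1}^2\frac{|C_k|}n\log\sigma_{kj},\qquad\sigma_{kj}=\min_\xi\Big(\sqrt{\bar A_+}+\sqrt{\bar A_-}\Big)^2,
$$
where $\bar A_\pm$ are the means of $(x_{ij}-\xi)_\pm$ over $C_k$. Note that $\sigma_{kj}$ lies between the least mean absolute deviation and twice that number.

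An interval of length $1/10$ contains at most $H^2/5+2+N$ entries of any variable. Every admissible cluster has at least $H^2/2$ members. So for large $H$ all $\sigma_{kj}$ are bounded below by a positive constant, and $\tilde V^*$ is finite.

Call a partition *natural* if $G_-\subset C_1$ and $G_+\subset C_2$. For natural partitions all $\sigma_{kj}$ are $O(1)$. The anchor variables are identical and make up half of all variables, so an optimal partition also has $\sigma_{kj}=O(1)$ on the anchors. A cluster with at least $z$ members from each group has anchor dispersion at least $z(2H-1)/n$. Hence, after relabelling, an optimal partition differs from a natural one in only $O(H)=o(n)$ observations.

Consider any such partition, a cluster $C_k$ and the edge variable of $\{v,v'\}$. Put $\alpha=\frac121_{\{v\in C_k\}}$ and $\beta=\frac121_{\{v'\in C_k\}}$. Since $\sigma_{kj}=O(1)$, the minimizing $\xi$ is bounded. Uniformly for bounded $\xi$,
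$$
\bar A_+=\mathbb E(X-\xi)_++\alpha+o(1),\qquad\bar A_-=\mathbb E(X-\xi)_-+\beta+o(1),
$$
where $X$ is uniform on $[0,1]$. The limiting criterion is minimized in $[0,1]$, where the two expectations are $(1-\xi)^2/2$ and $\xi^2/2$. The triangle inequality in the plane, with its equality case, gives
$$
\sigma_{kj}=\tfrac12+(\sqrt\alpha+\sqrt\beta)^2+o(1).
$$
The limit is $1/2$, $1$ or $5/2$ according to whether $C_k$ contains no, one or both endpoints. So, up to $o(1)$, the edge variable contributes $0$ if the edge is cut and $\frac12\log\frac54$ otherwise.

For an anchor variable, omitting the terms from outside the cluster's main group can only decrease $\bar A_\pm$. The same calculation then gives $\sigma_{kj}\ge\frac12-o(1)$. Natural partitions attain $\frac12+o(1)$, because the vertices add only $O(N/H)$ to $\bar A_\pm$.

Every cut arises from a natural partition. Consequently
$$
\tilde V^*=1-\tfrac12\log2+\tfrac14(1-\mu)\log\tfrac54+o(1).
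$$
Take $H=\max(N^2,H_0)$ for a large constant $H_0$, and $\varepsilon_0=\frac\eta8\log\frac54$. An approximation of $\tilde V^*$ within $\varepsilon_0$ then gives $\mu$ within $\eta$. ∎
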